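# A TWO-SIDED NO-FREE-LUNCH THEOREM FOR IN-CONTEXT LEARNING ON EVERY TEST INPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The intention model explains in-context learning (ICL) as inference over hidden Markov models (HMMs) by an imperfect large language model (LLM). Its no-free-lunch theorem is an upper bound that grows with the prompt length. We determine the worst-case error in this model. Suppose that the LLM has next-token error $\delta$ and reads $n$ demonstrations of $k$ tokens with shift $\epsilon$, and that intentions near the target have prior mass $w$. For a fixed number of hidden states, the error of a $t$-token output on the worst input of length $\ell\gtrsim\log k$ has order $\min\{1,\eta\sqrt t\}$, where
$$\eta=\delta+\sqrt{\epsilon/k}+\sqrt{\log(e/w)/(nk)}+\ell/(nk),$$
provided the demonstrations are not too short. No smoothness, separation or rank condition is needed. With $m$ hidden states, the largest factor by which one input can amplify $\eta$ in a one-token output is
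$$\exp\Big(\Theta\Big(\min\Big\{m,\ \frac{\log(1/\eta)}{\log\log(1/\eta)}\Big\}\Big)\Big).$$
The main tool is a new forgetting inequality for the difference between two HMMs.

## 1 INTRODUCTION

An LLM can often perform a task after reading a few solved examples, with its weights held fixed (Brown et al., 2020). Xie et al. (2022) explained this ability as Bayesian inference over a family of HMMs, assuming a perfect LLM and ideal demonstrations.

The intention model (Anonymous, n.d.), hereafter IM, relaxes both assumptions. Its Theorem 1 bounds a prediction error by about $t\delta$. It bounds a prediction noise by an exponentially decaying term plus a term of order $w[(nk+t)(\delta+\delta_3)+n\delta_5]$, where $\delta_3$ and $\delta_5$ are smoothness constants.

This leaves the size of the ICL error open. The noise bound increases with $n$, and it concerns the prediction multiplied by the probability of the prompt, which is exponentially small. There is also no lower bound. Moreover, a guarantee for each test input faces a real obstacle: a long input almost never occurs among the demonstrations, and the hidden parameters that would allow extrapolation to it need not be identifiable.

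We make three **main contributions**.

- **An upper bound for all inputs at once** (Theorem 1). It controls the normalized prediction in total variation, for any prior and for dependent demonstrations. Next-token error does not accumulate over the prompt, and both smoothness constants disappear.
- **A matching lower bound** (Theorem 2). Every term of $\eta$ is necessary, and so is the amplification factor, up to the constant in its exponent.
- **Relative forgetting** (Proposition 1). The disagreement between two mixing HMMs forgets the distant past in proportion to its own size. This holds for any number of states and at degenerate parameters.

## 2 PRELIMINARY

**Demonstration structure.** Let $\mathcal O$ be a finite vocabulary with at least two tokens. A prompt contains $n$ demonstrations, each an input-output pair of $k$ tokens in total, followed by a fixed delimiter. Put $N=nk$ and let $S\in\mathcal O^N$ collect the demonstration tokens. The prompt ends with a test input $x\in\mathcal O^\ell$, and the LLM predicts $y\in\mathcal O^t$, where $t\ge1$.

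**Notation.** We write TV for total variation, KL for relative entropy, and $\mathrm{Aff}(R,R')=\sum\sqrt{RR'}$. We use the standard inequalities $\mathrm{Aff}\le e^{-\mathrm{TV}^2/2}$ and $\mathrm{KL}\ge-2\log\mathrm{Aff}$. The constant $C$ may change between occurrences and depends only on $\sigma$ and $\lambda$ in Assumption 1.

## 3 SETUP OF INTENTION MODEL

### 3.1 INTENTION MODEL REALIZATION

An intention $\theta\in\Theta$ is an HMM with at most $m$ states. It has a positive transition matrix $P$, an emission matrix $B$, and an arbitrary law $\alpha$ for the state preceding the first token. Set $A_a=P\,\mathrm{diag}(B(\cdot,a))$ and $A_x=A_{x_1}\cdots A_{x_{|x|}}$. Then
$$p_\theta(x)=\alpha A_x\mathbf 1,\qquad p_\theta(y|x)=p_\theta(xy)/p_\theta(x).$$
Let $p_\theta^{(k)}$ be the law of $k$ tokens and $P_\theta=(p_\theta^{(k)})^{\otimes n}$. For the ground-truth intention $\theta_g$, write $p_g=p_{\theta_g}$ and $G=P_{\theta_g}$.

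### 3.2 THE IN-CONTEXT PREDICTOR

The LLM has a prior $\pi$ on $\Theta$ and a next-token rule $q_\theta$ for each intention. This rule may depend on the whole prompt and need not be an HMM. All probabilities are measurable in $\theta$.

Let $Q_\theta(S)$ be the product of the rule's probabilities over the demonstration tokens, so that $Q_\theta$ is a law on $\mathcal O^N$. Let $F_\theta(S)$ be the product over the delimiters. As in IM,
$$p_M(y|S,x)=\int q_\theta(y|S,x)\,\pi(d\theta|S,x),\qquad \pi(d\theta|S,x)\propto F_\theta(S)Q_\theta(S)q_\theta(x|S)\,\pi(d\theta).\tag{1}$$

**Definition 1 (ICL error)** *If $S$ has law $\mathcal D$, the ICL error is*
$$\mathcal E=\mathbb E_{S\sim\mathcal D}\max_{x\in\mathcal O^\ell}\mathrm{TV}\big(p_M(\cdot|S,x),\,p_g(\cdot|x)\big).$$

Thus the test input may be chosen adversarially after the demonstrations are seen.

### 3.3 ASSUMPTION

**Assumption 1 (Mixing and token floor)** *There are $\sigma,\lambda\in(0,1)$ such that every intention satisfies $P(i,j)\ge\sigma P(i',j)$ and $(A_a\mathbf 1)(i)\ge\lambda$ for all $i,i',j,a$.*

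In particular $|\mathcal O|\le1/\lambda$. IM's Assumptions 1 and 2, with emission floor $\delta_{1,1}$ and transition floor $\delta_{2,1}$, imply ours with $\sigma=\delta_{2,1}$ and $\lambda=\delta_{1,1}\delta_{2,1}$. They also force $m\le1/\delta_{2,1}$, whereas ours allows any $m$.

**Assumption 2 (LLM error)** *At every position inside an example, $|q_\theta(a|\text{prompt so far})-p_\theta(a|v)|\le\delta$, where $v$ is the part of that example already read. Moreover, $0<F_\theta(S)\le e^{n\zeta}F_{\theta'}(S)$ for all $\theta,\theta',S$.*

The first condition is IM's next-token assumption, with examples independent given the intention as in its Appendix C.1. IM takes delimiters to be independent of the intention, which is the case $\zeta=0$.

**Assumption 3 (Shift and coverage)** *We have $\mathrm{KL}(\mathcal D\|G)\le n\epsilon$ and $\pi(\Theta_\epsilon)\ge w>0$, where $\Theta_\epsilon=\{\theta:\mathrm{KL}(p_\theta^{(k)}\|p_g^{(k)})\le\epsilon\}$.*

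IM draws independent demonstrations from a single intention in $\Theta_\epsilon$, which is a special case.

## 4 THE WORST-CASE ERROR OF IN-CONTEXT LEARNING

### 4.1 TARGET OVERVIEW

The sources of error combine into
$$\eta=\underbrace{\delta}_{\text{next-token error}}+\underbrace{\sqrt{\frac{\epsilon+\zeta}{k}}}_{\text{shift and format}}+\underbrace{\sqrt{\frac{\log(e/w)}{nk}}}_{\text{sampling and prior}}+\underbrace{\frac{\ell}{nk}}_{\text{pull of the input}}.\tag{2}$$
For $0<\eta\le1$, define the amplification exponent
$$\kappa=\min\Big\{m,\ \frac{\log(16/\eta)}{\log\log(16/\eta)}\Big\}\ge1.\tag{3}$$

Demonstrations reveal the statistics of short strings, while Definition 1 involves every long string. For two intentions with laws $p,p'$, put
$$g(x,a)=\log\frac{p(a|x)}{p'(a|x)},\qquad \Delta=\sup_{x,a}|g(x,a)|.$$
Ordinary filter forgetting truncates a context to $W$ tokens at an additive cost of order $(1-\sigma^2)^W$. Making this cost smaller than $\eta$ takes $W\asymp\log(1/\eta)$. Contexts of that length can have probability polynomially small in $\eta$, so this route loses a power of $\eta$. The following inequality, proved in Appendix A, avoids the loss.

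**Proposition 1 (Relative forgetting)** *There is $C_0=C_0(\sigma,\lambda)$ with the following property. For any two intentions satisfying Assumption 1, any $\eta\in(0,1]$ with $\kappa$ as in Eq. 3, all strings $u,z$ and all tokens $a$,*
$$|g(uz,a)-g(z,a)|\le(\Delta+\eta)\exp\big(C_0\kappa-|z|/C_0\big).$$

### 4.2 TWO-SIDED NO FREE LUNCH THEOREM

**Intention error.** Appendix B constructs a distance $d$ between intentions that controls their predictions on every input. It then shows that
$$\mathbb E_{S\sim\mathcal D}\max_x\int d(\theta,\theta_g)^2\,\pi(d\theta|S,x)\le e^{C\kappa}\eta^2.\tag{4}$$

**Output error.** Appendix C.1 shows that, for each intention,
$$\mathrm{KL}\big(p_g(\cdot|x)\,\|\,q_\theta(\cdot|S,x)\big)\le e^{C\kappa}\big(d(\theta,\theta_g)+\eta\big)^2\big(t+ke^{-\ell/C}\big).\tag{5}$$

Both estimates hold for $\eta\le\lambda/2$ under the hypotheses of the next theorem, and together they prove it.

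**Theorem 1 (Upper bound)** *There is $C=C(\sigma,\lambda)$ such that, under Assumptions 1–3, if $\eta\le1$ and $k\ge\min\{C\kappa,\ \ell+t\}$, then*
$$\mathcal E\le e^{C\kappa}\,\eta\,\sqrt{t+ke^{-\ell/C}}.$$

The term $ke^{-\ell/C}$ comes from the start state, which is sampled only once per demonstration. It is at most one when $\ell\ge C\log k$.

**Theorem 2 (Lower bound)** *Let $\mathcal O=\{0,1\}$, $\sigma\le1/2$ and $\lambda\le1/3$. There is an absolute constant $c>0$ such that, for all $m,n,k,\ell,t,\delta,\epsilon,\zeta$ and $w\le1/2$ with $\eta\le1/4$:*

*i) some instance of Assumptions 1–3 has $\mathcal E\ge c\min\{1,\eta\sqrt t\}$;*

*ii) if $\ell\ge\kappa$, some instance has $\mathcal E\ge c\,2^{\kappa/18}\eta$.*

*Each instance has only two intentions.*

Consider IM's assumptions, with a test pair shaped like the demonstrations, $\ell=t=k/2$. The length condition then holds automatically, and both $\kappa$ and $ke^{-\ell/C}$ are bounded. Theorem 1 gives $\mathcal E=O(\eta\sqrt t)$, with a constant depending only on $\delta_{1,1}$ and $\delta_{2,1}$. Theorem 2 shows that this rate is attained.

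### 4.3 CONSEQUENCES FOR ICL

**More demonstrations do not magnify next-token error.** For fixed $m$, the guarantee improves with $n$ and approaches a floor of order $\sqrt t\,(\delta+\sqrt{(\epsilon+\zeta)/k})$. It also controls the most likely output. Among inputs whose correct output leads all others by more than $\gamma$, the LLM errs on at least one with probability at most $2\mathcal E/\gamma$, by Markov's inequality.

**Random labels and mixed intentions are covered.** IM leaves their theoretical analysis open. Draw $S$ from $G$ and overwrite a fixed set of $\rho N$ positions in any way. By Eq. 6 below, each token has conditional probability at least $\lambda\sigma^2$ under $G$ given all the others. Hence $\mathcal D/G\le(\lambda\sigma^2)^{-\rho N}$, and the shift contributes at most $C\sqrt\rho$ to $\eta$.

**Rare inputs amplify error, but only subpolynomially.** For one-token outputs, with $k\ge C\kappa$ and $\ell\ge\max\{\kappa,C\log k\}$, the worst-case error lies between $c2^{\kappa/18}\eta$ and $e^{C\kappa}\eta$. Thus no bound $O(\eta)$ holds uniformly in $m$, but a bound $\eta^{1-o(1)}$ does.

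## 5 RELATED WORK

**Bayesian accounts of ICL.** Xie et al. (2022) and Wies et al. (2023) identify the latent task under separation conditions. Zhang et al. (2023) bound regret averaged along the prompt and treat wrong labels under a separation condition. Jeon et al. (2024) and Wakayama & Suzuki (2025) bound risks averaged over inputs. Tong et al. (2026) prove exponential convergence for finitely many identifiable tasks. They also transfer errors to unseen prompts, at a cost exponential in the square of a Lipschitz constant of the loss. Exponential rates are faster than ours on a fixed separated family. Theorem 1 is uniform over families and inputs.

**Stability of HMMs.** Two $m$-state HMMs that agree on strings of length $2m-1$ agree everywhere (Paz, 1971). Quantitative results typically assume rank conditions (Hsu et al., 2012), start from parameter error (De Castro et al., 2017), or aim to recover hidden structure (Pham et al., 2026). The closest result we know to Proposition 1 is due to Abraham et al. (2023). For stationary two-state HMMs near independence, they bound the relative entropy rate by the squared distance between three-token laws. Corollary 1 gives such a bound for any number of states, using laws of $O(m)$ tokens. It needs no closeness to independence beyond Assumption 1, and it also holds context by context.

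**Proof techniques.** Transferring contraction between two norms by simultaneous diagonalization is the idea behind Bochi's (2003) inequality, and Lemma 1 is a quantitative form of that idea. The filter contraction in Appendix A.2 is classical (e.g., Douc et al., 2004). Appendix B.2 adapts local entropy and square-root arguments for posteriors (Ghosal et al., 2000; Walker, 2004; Kleijn & van der Vaart, 2006).

## 6 LIMITATION

**Constants** depend on $\sigma$ and $\lambda$ and are not optimized. They are large for realistic vocabularies.

**Sharpness** is proved for bounded $m$ with any $t$, and for bounded $t$ with any $m$. When both grow, the upper bound multiplies $\sqrt t$ by the amplification factor, while the lower bound gives their maximum. We do not match the start-state term for very short inputs.

**Other predictors** are outside Theorem 2, which concerns the predictor in Eq. 1.

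## 7 CONCLUSION

In the intention model, worst-case ICL error is governed by the single quantity $\eta$. Each of its terms can be realized as an actual prediction error. Rare inputs can amplify it further, and relative forgetting determines how much.

# A SOME PROPOSITIONS

## A.1 CONTRACTION IN TWO NORMS

Notation in this subsection is local. All spaces are finite-dimensional, and the same symbol denotes a norm and its operator norm.

**Lemma 1.** *Let $V=V_1\oplus\dots\oplus V_d$ be orthogonal for a Euclidean norm $|\cdot|_0$. Let $|v|_*^2=\sum_i\gamma_i^2|v_i|_0^2$, where $0<\gamma_1<\dots<\gamma_d$. If $|Y_j|_0\le\rho$ and $|Y_j|_*\le M$ for all $j$, then*
$$|Y_J\cdots Y_1|_*\le(2+2M/\rho)^d(3\rho)^J.$$

Proof: Put $\Lambda=1+M/\rho$. Split the indices into consecutive clusters by cutting wherever $\gamma_{i+1}/\gamma_i>2\Lambda$. Set $\omega_1=1$. Let $\omega_{i+1}/\omega_i$ equal $\gamma_i/\gamma_{i+1}$ inside a cluster and $1/\Lambda$ across a cut. The norm $\|v\|^2=\sum_i\omega_i^2\gamma_i^2|v_i|_0^2$ satisfies
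$$(2\Lambda)^{-d}|v|_*\le\|v\|\le|v|_*.$$
The weight $\omega_i\gamma_i$ is constant on clusters and at least doubles across each cut.

Consider the block of $Y_j$ from cluster $c$ to cluster $c+h$. For $h\le0$, comparison with $|\cdot|_0$ bounds its new norm by $\rho2^h$. For $h\ge1$, comparison with $|\cdot|_*$ bounds it by $M\Lambda^{-h}$. Blocks with the same $h$ have orthogonal domains and orthogonal ranges. Summing over $h$ gives $\|Y_j\|\le2\rho+M/(\Lambda-1)=3\rho$. ∎

A trace bound removes the dependence on dimension.

**Lemma 2.** *Let $V$ carry Euclidean norms with $|v|_0\le|v|_1\le2^L|v|_0$, where $L\ge3$ is an integer. Let $M\ge1$, and let $\Sigma$ be positive semidefinite on $(V,|\cdot|_0)$ with $\operatorname{tr}\Sigma\le M$. Suppose each $T\in\{T_1,\dots,T_J\}$ satisfies*
$$|T|_0\le\tfrac1{12},\qquad|T|_1\le M,\qquad|Tv|_0^2\le\langle\Sigma v,v\rangle_0\ \text{ for all }v.$$
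*Then, with $C_M$ depending only on $M$,*
$$|T_J\cdots T_1|_1\le\exp\big(C_M\min\{\dim V,\ L/\log L\}\big)\,2^{-J}.$$

Proof: Put $\rho=1/12$ and diagonalize the two norms simultaneously. Lemma 1 gives the bound with $\dim V$.

For the other bound, round the weights of $|\cdot|_1$ down to powers of two. This changes the norm by a factor at most two, so we replace $M$ by $2M$. There are now orthogonal projections $\Pi_0,\dots,\Pi_L$ such that both norms belong to the scale
$$|v|_s^2=\sum_j4^{sj}|\Pi_jv|_0^2,\qquad0\le s\le1.$$
Operator norms are log-convex in $s$, by the three-lines theorem. Set
$$h=L^{-1/4},\qquad s=\frac{4\log(7M/\rho)}{\log L}.$$
If $s>1/2$, then $L$ is bounded in terms of $M$ and the trivial bound $2^L\rho^J$ suffices. Assume $s\le1/2$.

Call $j$ heavy if $\operatorname{tr}(\Pi_j\Sigma\Pi_j)>h^2$. At most $M\sqrt L$ indices are heavy. Let $\Pi$ be the sum of their projections, and write $T=U+T\Pi$ with $U=T(I-\Pi)$. For every integer $i$,
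$$|\Pi_{j+i}U\Pi_j|_0\le\min\{h,M2^{-i}\}.$$
Summing over block diagonals gives
$$|U|_{1/2}\le\sum_{i\in\mathbb Z}2^{i/2}\min\{h,M2^{-i}\}\le7\sqrt{hM}.$$
Since $|U|_1\le M$, interpolation yields
$$|U|_{1-s}\le M^{1-2s}(7\sqrt{hM})^{2s}\le7Mh^s=\rho.$$
We also have $|U|_0\le\rho$ and $|T|_{1-s}\le M$.

Expand the product of the operators $U_j+T_j\Pi$ into $2^J$ terms. The term without $\Pi$ has $(1-s)$-norm at most $\rho^J$. Every other term has the form
$$X_f\Pi X_{f-1}\Pi\cdots X_1\Pi X_0.$$
Here $X_0$ is a product of $e_0$ factors $U$, each other $X_i$ is a product of $e_i$ factors $U$ and one factor $T$, and $f+\sum_ie_i=J$.

For $1\le i<f$, the operator $\rho^{-e_i}\Pi X_i\Pi$ on $\Pi V$ has $0$-norm at most $\rho$ and $(1-s)$-norm at most $M$. Lemma 1, applied to the heavy indices, bounds the $(1-s)$-norm of the term by $M(2+24M)^{M\sqrt L}4^{-(J-1)}$. Summing the terms and returning to $|\cdot|_1$ gives
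$$|T_J\cdots T_1|_1\le2^{sL}\cdot4M(2+24M)^{M\sqrt L}\,2^{-J}.$$
Both $sL$ and $\sqrt L$ are at most $C_ML/\log L$. ∎

## A.2 PROOF OF PROPOSITION 1

Primes denote quantities of the second intention. Define
$$\mu_v=\frac{\alpha A_v}{p(v)},\qquad\beta_x=\frac{A_x\mathbf 1}{p(x)},\qquad r(v,x)=\mu_v\beta_x=\frac{p(x|v)}{p(x)}.$$
Any two entries of $\beta_x$ have ratio at least $\sigma$, and $\alpha\beta_x=1$. Therefore
$$\sigma\le\beta_x\le1/\sigma,\qquad\sigma\le r(v,x)\le1/\sigma.\tag{6}$$
Define the finite quantities
$$\Gamma_0=\sup_{v,x}|\log r(v,x)-\log r'(v,x)|,\qquad\Gamma=\max\{\Gamma_0,\Delta+\eta\}.$$
We first prove the proposition with $\Gamma$ in place of $\Delta+\eta$.

**Step 1: centered operators.** Set
$$T_{z,x}f=\frac{p(x)}{p(zx)}\big(A_zf-(\alpha A_zf)\beta_{zx}\big).$$
Since $T_{z,x}\beta_x=0$, we have $T_{z_2,z_1x}T_{z_1,x}=T_{z_2z_1,x}$. Direct substitution gives
$$\mu_vT_{z,x}f=\frac{r(v,z)\,\mu_{vz}f-r(v,zx)\,\mu_zf}{r(z,x)}.\tag{7}$$

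**Step 2: the weak norm.** Let $\nu=(\alpha+\alpha P)/2$, and let $|\cdot|_\nu$ be the $L^2(\nu)$ norm. Assumption 1 gives $P(i,\cdot)\le2\nu/\sigma$ and $\mu_v\le2\nu/(\sigma\lambda)$. Hence $|A_af|_\infty$ and $|\mu_vf|$ are at most $C|f|_\nu$.

Let $\phi_z=A_zf/A_z\beta_x$, with entrywise division. Then
$$(T_{z,x}f)(i)=\beta_{zx}(i)\Big(\phi_z(i)-\sum_j\alpha_j\beta_{zx}(j)\phi_z(j)\Big).$$
The sum is an average, so $|T_{z,x}f|_\infty\le\sigma^{-1}(\max\phi_z-\min\phi_z)$.

For $|z|=1$ we have $|\phi_z|_\infty\le C|f|_\nu$. Also $\phi_{az}=R\phi_z$, where $R$ is the stochastic matrix with $R(i,j)\propto A_a(i,j)\beta_{zx}(j)$. It satisfies $R(i,j)\ge\sigma^2R(i',j)$, so it contracts oscillation by $1-\sigma^2$. Thus, for nonempty $z$,
$$|T_{z,x}f|_\nu\le C(1-\sigma^2)^{|z|-1}|f|_\nu.\tag{8}$$

On pairs $\mathbf f=(f,f')$, define $|\mathbf f|_0^2=|f|_\nu^2+|f'|_{\nu'}^2$ and $\mathbf T_{z,x}=T_{z,x}\oplus T'_{z,x}$. This space has dimension at most $2m$. By Eq. 8 there is an integer $b=b(\sigma,\lambda)\ge2$ such that every member of
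$$\mathcal T=\{\mathbf T_{z,x}:b\le|z|<2b,\ x\text{ arbitrary}\}$$
has $0$-norm at most $1/12$.

**Step 3: the trace bound.** If $z=z_0a$ with $z_0$ nonempty, then $T_{z,x}f=T_{z_0,ax}A_af/(p(a)r(a,x))$. Eqs. 6 and 8 give $|T_{z,x}f|_\nu^2\le C\sum_a|A_af|_\nu^2$. The quadratic form $\sum_a|A_af|_\nu^2$ has trace
$$\sum_{a,i,j}\nu_i\nu_j\Big(\frac{P(i,j)B(j,a)}{\nu_j}\Big)^2\le\frac4{\sigma^2}.$$
The same holds for the second intention. So a single $\Sigma$ of trace at most $C$ dominates all of $\mathcal T$, as Lemma 2 requires.

**Step 4: the strong norm.** Fix the prefix $u$. Put $D_v\mathbf f=\mu_vf-\mu'_vf'$ and
$$|\mathbf f|_1^2=|\mathbf f|_0^2+\Gamma^{-2}\sum_{y\in\{\emptyset,u\}}\sum_{v\in\mathcal O^*}(\lambda/2)^{|v|}\,(D_{yv}\mathbf f)^2.$$
The weights sum to at most four, so $|\mathbf f|_0\le|\mathbf f|_1\le(C/\eta)|\mathbf f|_0$.

The coefficients in Eq. 7 are bounded and differ from their primed versions by at most $C\Gamma$. Therefore
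$$|D_v\mathbf T_{z,x}\mathbf f|\le C\big(|D_{vz}\mathbf f|+|D_z\mathbf f|+\Gamma|\mathbf f|_0\big).$$
Squaring and summing gives $|\mathbf T_{z,x}|_1\le C(2/\lambda)^{|z|/2}$, which is bounded on $\mathcal T$ independently of $u$.

Lemma 2 now applies with $L\le C\log(16/\eta)$. A string $z$ with $|z|\ge b$ splits into $\lfloor|z|/b\rfloor$ blocks with lengths in $[b,2b)$. By Step 1,
$$|\mathbf T_{z,\emptyset}|_1\le e^{C\kappa}2^{-\lfloor|z|/b\rfloor}.\tag{9}$$

**Step 5: evaluation.** Take $\mathbf f=(\beta_a,\beta'_a)$. Then $|D_v\mathbf f|=|r(v,a)-r'(v,a)|\le C\Gamma$, so $|\mathbf f|_1\le C$. Let $X=p(a|uz)/p(a|z)\in[\lambda,1/\lambda]$. Eq. 7 gives
$$X-1=\frac{\mu_uT_{z,\emptyset}\beta_a}{r(u,z)\,r(z,a)}.$$
Subtracting the primed identity,
$$|X-X'|\le C\big(|D_u\mathbf T_{z,\emptyset}\mathbf f|+\Gamma|\mathbf T_{z,\emptyset}\mathbf f|_0\big)\le C\Gamma|\mathbf T_{z,\emptyset}\mathbf f|_1.$$
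Since $\log X-\log X'=g(uz,a)-g(z,a)$, Eq. 9 yields
$$|g(uz,a)-g(z,a)|\le\Gamma\exp(C\kappa-|z|/C).\tag{10}$$
For $|z|<b$, the left side is at most $2\Delta\le2\Gamma$, so Eq. 10 holds there too.

**Step 6: bounding $\Gamma$.** By the chain rule,
$$\log r(v,x)-\log r'(v,x)=\sum_i\big(g(vx_{<i},x_i)-g(x_{<i},x_i)\big).$$
By Eq. 10, there is an integer $J\le C\kappa$ such that the terms with $i>J$ total at most $\Gamma/2$ in absolute value. Each earlier term is at most $2\Delta$. Hence $\Gamma_0\le2J\Delta+\Gamma/2$, which implies $\Gamma\le\max\{\Delta+\eta,4J\Delta\}$. Substituting in Eq. 10 proves the proposition. ∎

## A.3 SHORT WITNESSES

Let $W=\lceil C_0(C_0\kappa+\log4)\rceil$. Applying Proposition 1 to the last $W$ tokens of a context gives
$$\Delta\le\tfrac43\max_{|z|\le W,\,a}|g(z,a)|+\tfrac\eta3.\tag{11}$$
Strings of length at most $j$ have probability at least $\lambda^j$, so
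$$|g(z,a)|\le2\lambda^{-j}\,\mathrm{TV}(p^{(j)},p'^{(j)})\qquad\text{for }|z|<j.\tag{12}$$
We also record an elementary bound. If token laws satisfy $R'\ge\lambda/2$ and $|R-R'|\le e$ entrywise, then
$$\mathrm{KL}(R\|R')\le\sum_aR(a)^2/R'(a)-1\le2e^2/\lambda^2.\tag{13}$$

**Corollary 1.** *There is an integer $j\le Cm$ such that any two intentions satisfying Assumption 1 obey, for every $k$,*
$$\Delta\le e^{Cm}\,\mathrm{TV}(p^{(j)},p'^{(j)}),\qquad\mathrm{KL}(p^{(k)}\|p'^{(k)})\le k\,e^{Cm}\,\mathrm{TV}(p^{(j)},p'^{(j)})^2.$$

Proof: Replace $\kappa$ by $m$ in the definition of $W$ and let $\eta\to0$ in Eq. 11. Eq. 12 with $j=W+1$ gives the first bound. Eq. 13 and the chain rule give the second. ∎

# B INTENTION ERROR OF LLMS

Assume the hypotheses of Theorem 1, with its constant large enough that $C\kappa\ge W+1$. Then either $k>W$, or $\ell+t\le k\le W$. Assume also $\eta\le\lambda/2$, so that the LLM's probabilities for tokens inside examples are at least $\lambda/2$.

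## B.1 A DISTANCE BETWEEN INTENTIONS

**Proposition 2.** *There are a pseudometric $d$ on $\Theta$ and a number $2\le K\le e^{C\kappa}$ such that, writing $d=d(\theta,\theta')$:*

*i) if $d\ge\eta$, then $\mathrm{Aff}(p_\theta^{(k)},p_{\theta'}^{(k)})\le e^{-kd^2/K}$;*

*ii) if $|x|<\max\{k,\ell+t\}$, then $|g(x,a)|\le K(d+\eta)(1+\sqrt k\,e^{-|x|/C_0})$;*

*iii) some measurable map $\Phi$ on $\Theta$, with at most $K$ real coordinates, satisfies*
$$|\Phi(\theta)-\Phi(\theta')|_\infty\le d\le2|\Phi(\theta)-\Phi(\theta')|_\infty+\eta.$$

Proof: Take $K=e^{C_0\kappa}+64(W+1)\lambda^{-2W-2}$.

If $\ell+t\le k\le W$, let $\Phi(\theta)=(\log p_\theta(a|z))_{|z|<k,\,a}$ and $d=|\Phi(\theta)-\Phi(\theta')|_\infty$. Parts ii) and iii) are immediate, and Eq. 12 with $j=k$ gives i).

Now let $k>W$. Fix a token $o$ and define $\tilde p_\theta(a|x)=\lim_jp_\theta(a|o^jx)$. The limit exists by Proposition 1, applied against the uniform one-state intention. It is the predictive rule of the same HMM started from any limit point of $\mu_{o^j}$, and this HMM satisfies Assumption 1. Let $\tilde g$ and $\tilde\Delta$ refer to the pair $\tilde p_\theta,\tilde p_{\theta'}$. Set
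$$d=\max\{\tilde\Delta,\ \Delta/\sqrt k\}.$$

For ii), let $u=o^j$ and $j\to\infty$ in Proposition 1. This gives $|g(x,a)|\le\tilde\Delta+(\Delta+\eta)e^{C_0\kappa-|x|/C_0}$, which implies the claim.

For iii), take $\Phi(\theta)=(k^{-1/2}\log p_\theta(a|z),\ \log\tilde p_\theta(a|z))_{|z|\le W,\,a}$ and apply Eq. 11 to both pairs.

For i), Eqs. 11 and 12 show that any pair with $\Delta\ge\eta$ satisfies
$$\mathrm{Aff}(p^{(W+1)},p'^{(W+1)})\le\exp(-\lambda^{2W+2}\Delta^2/32).\tag{14}$$
If $d=\Delta/\sqrt k$, this suffices, because adding tokens cannot increase affinity.

Otherwise $d=\tilde\Delta$. After any history $u$, the two continuations are HMMs started from $\mu_u$ and $\mu'_u$. Their disagreement $\sup_{x,a}|g(ux,a)|$ is at least $\tilde\Delta$, since $g(uo^jx,a)\to\tilde g(x,a)$ by Proposition 1. Thus Eq. 14, with $d$ in place of $\Delta$, holds conditionally on every history. Multiplying over $\lfloor k/(W+1)\rfloor\ge k/(2W+2)$ successive blocks proves i). ∎

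At position $j$ of a demonstration, counted from zero, part ii) shows that $q_\theta$ and $p_{\theta'}$ differ by at most $2K(d+\eta)(1+\sqrt k\,e^{-j/C_0})$. Moreover, $\sum_{j<k}(1+\sqrt k\,e^{-j/C_0})^2\le Ck$. Applying Eq. 13 token by token gives a constant $C_1=C_1(\sigma,\lambda)\ge1$ such that
$$\max\Big\{\sum_S\frac{Q_\theta^2}{P_{\theta'}},\ \sum_S\frac{P_{\theta'}^2}{Q_\theta}\Big\}\le\exp\big(C_1K^2N(d(\theta,\theta')+\eta)^2\big).\tag{15}$$

## B.2 PROOF OF EQ. 4

Write $d_\theta=d(\theta,\theta_g)$ and $\psi_\theta=Nd_\theta^2/(32K)$. By Eq. 2, each of $1$, $n\epsilon$, $n\zeta$ and $\log(1/w)$ is at most $N\eta^2$. Both $\ell$ and $\sqrt k$ are at most $N\eta$.

**Removing the test input.** Proposition 2 ii) gives, for every $x\in\mathcal O^\ell$,
$$\Big|\log\frac{q_\theta(x|S)}{p_g(x)}\Big|\le\frac{2\ell\delta}\lambda+K(d_\theta+\eta)(\ell+C\sqrt k)\le CKN\eta(d_\theta+\eta)\le\psi_\theta+e^{C\kappa}N\eta^2.$$
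On $\Theta_\epsilon$, Proposition 2 i) and $\mathrm{KL}\ge-2\log\mathrm{Aff}$ give $d_\theta\le\sqrt K\eta$. Define
$$Z_1=\int e^{2\psi_\theta}\frac{Q_\theta(S)}{G(S)}\,\pi(d\theta),\qquad Z_0=\frac1{\pi(\Theta_\epsilon)}\int_{\Theta_\epsilon}\frac{G(S)}{Q_\theta(S)}\,\pi(d\theta).$$
By Jensen's inequality, $\int_{\Theta_\epsilon}(Q_\theta/G)\,d\pi\ge w/Z_0$. Restricting the denominator of the posterior to $\Theta_\epsilon$ therefore gives
$$\int\psi_\theta\,\pi(d\theta|S,x)\le\log\int e^{\psi_\theta}\pi(d\theta|S,x)\le\log Z_1+\log Z_0+e^{C\kappa}N\eta^2.\tag{16}$$
The last term absorbs $n\zeta+\log(1/w)$. The right side does not depend on $x$.

**Moments under $G$.** Eq. 15 gives $\log\mathbb E_GZ_0\le e^{C\kappa}N\eta^2$.

To bound $Z_1$, put $\tau=(16C_1K^3)^{-1/2}$ and $R_0=\eta/\tau$. Split $\Theta$ into the ball $\{d_\theta\le R_0\}$ and the shells $\{R<d_\theta\le2R\}$ with $R=2^iR_0$, $i\ge0$. Cut the image of each shell under $\Phi$ into cubes of side $\tau R$. By Proposition 2 iii), this produces at most $\lceil4/\tau\rceil^K$ cells per shell. Any two intentions in one cell satisfy $d+\eta\le4\tau R$.

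Fix a nonempty cell, a point $\theta'$ in it, and $\bar Q=\int_{\rm cell}Q_\theta\,d\pi$. Eq. 15 and convexity give $\sum\bar Q^2/P_{\theta'}\le e^{NR^2/K}$. Proposition 2 i) gives $\mathrm{Aff}(P_{\theta'},G)\le e^{-NR^2/K}$. Hölder's inequality with exponents $4,2,4$ then gives
$$\sum_S\sqrt{\bar QG}\le\Big(\sum_S\frac{\bar Q^2}{P_{\theta'}}\Big)^{1/4}\mathrm{Aff}(P_{\theta'},G)^{1/2}\le e^{-NR^2/(4K)}.$$
On the cell, $\psi_\theta\le NR^2/(8K)$. Also $NR_0^2\ge\tau^{-2}\ge8K$. Subadditivity of the square root, with Jensen's inequality on the ball, yields
$$\mathbb E_G\sqrt{Z_1}\le e^{NR_0^2/(32K)}+\lceil4/\tau\rceil^K\sum_{i\ge0}e^{-4^i}\le\exp(e^{C\kappa}N\eta^2).$$

**Changing measure.** For positive $Z$, the Donsker–Varadhan inequality states that
$$\mathbb E_{\mathcal D}\log Z\le\mathrm{KL}(\mathcal D\|G)+\log\mathbb E_GZ.$$
Apply it to $Z_0$ and $\sqrt{Z_1}$. The right side of Eq. 16 then has expectation at most $e^{C\kappa}N\eta^2$. Multiplying by $32K/N$ proves Eq. 4. ∎

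# C PROOF OF THEOREMS

## C.1 UPPER BOUND

If $\eta>\lambda/2$, Theorem 1 follows from $\mathcal E\le1$ by taking $C$ large. Otherwise, the chain rule, Eq. 13 and Proposition 2 ii) give
$$\mathrm{KL}\big(p_g(\cdot|x)\|q_\theta(\cdot|S,x)\big)\le CK^2(d_\theta+\eta)^2\sum_{j=\ell}^{\ell+t-1}\big(1+\sqrt k\,e^{-j/C_0}\big)^2.$$
The sum is at most $C(t+ke^{-\ell/C_0})$, which proves Eq. 5.

By convexity of KL and Pinsker's inequality, $\mathrm{TV}(p_M(\cdot|S,x),p_g(\cdot|x))^2$ is at most the posterior mean of the right side of Eq. 5. Maximize over $x$, average over $S$, and apply Eq. 4 and Jensen's inequality. This gives $\mathcal E^2\le e^{C\kappa}\eta^2(t+ke^{-\ell/C})$. ∎

## C.2 AN INTENTION WITH A RARE TRIGGER

**Lemma 3.** *Let $j\ge0$ be an integer and $0<s\le\frac16(6j)^{-j}$, with $0^0=1$. There is a binary intention with at most $\max\{1,4j\}$ states, satisfying Assumption 1 with $\sigma=1/2$ and $\lambda=1/3$, such that $p_1(1|x)=(1+b(x))/2$. Here $b(x)\in[s/2,2s]$ if $x$ ends in $j$ ones, and $b(x)=0$ otherwise.*

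Proof: For $j=0$, use one state and $b\equiv s$. For $j\ge1$, choose $\gamma\le1/6$ with $s=\gamma(\gamma/j)^j$. The states are $(i,\xi,o)\in\{1,\dots,j\}\times\{\pm1\}\times\{0,1\}$. A state emits $o$, and $\alpha$ is uniform. The transition probability to $(i',\xi',o')$ is $(1+\gamma H)/(4j)$, where
$$H=\mathbb I[i=j]\,\xi(2o'-1)+o'\xi'\big(\mathbb I[i'=1]+\mathbb I[i'=i+1]\,\xi\big).$$
The row sums of $H$ vanish and $|H|\le2$. Next-token probabilities are at least $(1-\gamma)/2$. Hence Assumption 1 holds.

Put $Z(x)=2^{|x|}p_1(x)$ and $U_i(x)=2^{|x|}\sum_{\xi,o}\xi\,(\alpha A_x)(i,\xi,o)$. Then $U_i(\emptyset)=0$, and
$$Z(xo)=Z(x)+\gamma(2o-1)U_j(x),\qquad U_1(xo)=\tfrac\gamma j\,o\,Z(x),\qquad U_{i+1}(xo)=\tfrac\gamma j\,o\,U_i(x).$$
Thus $b(x)=\gamma U_j(x)/Z(x)$ equals $sZ(x')/Z(x)$ if $x=x'1^j$, and is zero otherwise. By induction on $|x|$, the ratio $Z(x)/Z(x')$ is a product of $j$ factors in $[1-2s,1+2s]$. Since $sj\le1/36$, this ratio lies in $[1/2,2]$. ∎

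## C.3 LOWER BOUND

Let $p_g$ be uniform and $c_0=1/1280$. Take $p_1$ from Lemma 3 with $s=c_0\eta2^{j/2}$. We use $j=0$ for part i) and $j=\lfloor\kappa/9\rfloor$ for part ii).

These choices are admissible. We have $4j\le m$ and $2j\le\ell$. For $j\ge1$, Eq. 3 gives $j\log(9j)\le\log(16/\eta)$, so
$$s\le16c_0\big(\sqrt2/(9j)\big)^j\le\tfrac16(6j)^{-j}.$$

Write $P_1$ for the law of the demonstrations under $p_1$. Under either intention, the trigger $1^j$ precedes a given position with probability at most $2\cdot2^{-j}$. At such a position, the token relative entropy is at most $4s^2$ in both directions. Hence
$$\max\{\mathrm{KL}(G\|P_1),\mathrm{KL}(P_1\|G)\}\le8c_0^2N\eta^2.\tag{17}$$

Give $\theta_g$ prior mass $w$ and the other intention mass $1-w$. Start from an exact LLM, equal delimiter probabilities, and $\mathcal D=G$. At the input $x=1^\ell$, the posterior log-odds in favor of $p_1$ are
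$$\log\frac{1-w}w+\log\frac{F_1}{F_g}+\log\frac{G}{Q_g}+\log\frac{p_1(x)}{p_g(x)}-\log\frac{G}{P_1}.\tag{18}$$
In this starting instance, the first four terms are nonnegative. Since $\mathbb E_G(\log(G/P_1))_+\le\mathrm{KL}(G\|P_1)+1$, Markov's inequality shows that, with $G$-probability at least $3/4$,
$$\log(G/P_1)\le4+32c_0^2N\eta^2=4+c_0N\eta^2/40.$$
By Eq. 2, at least one of the following five cases holds.

- **$\sqrt{\log(e/w)/N}\ge\eta/5$.** The first term of Eq. 18 is at least $N\eta^2/25-2$.
- **$\sqrt{\zeta/k}\ge\eta/5$.** Set $F_1/F_g=e^{n\zeta}$. The second term is then at least $N\eta^2/25$.
- **$\delta\ge\eta/5$.** Set $q_g(1|\cdot)=1/2-\delta$ inside the demonstrations only. Then $\mathbb E_G\sqrt{Q_g/G}\le e^{-N\delta^2/2}$. With probability at least $3/4$, the third term is at least $N\eta^2/25-3$.
- **$\ell/N\ge\eta/5$.** The fourth term is at least $(\ell-j)\log(1+s/2)\ge\ell s/8\ge c_0N\eta^2/40$.
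- **$\sqrt{\epsilon/k}\ge\eta/5$.** Take $\mathcal D=P_1$, which Eq. 17 permits. Under this law, $G/P_1\le2$ with probability at least $1/2$.

In every case Assumptions 1–3 hold, and Eq. 18 is at least $-7$ with probability at least $1/2$. The LLM is exact on the test example, so
$$\mathcal E\ge\frac{\mathrm{TV}(p_1(\cdot|x),p_g(\cdot|x))}{2(1+e^7)}.$$

For $j=0$, the outputs are $t$ independent coins with success probability $1/2$ or $(1+s)/2$. The probability of a strict majority of ones increases with the success probability. By Stirling's formula, its derivative is at least $c\sqrt t$ within $1/(4\sqrt t)$ of $1/2$. The total variation is therefore at least $c\min\{1,s\sqrt t\}$, which proves i).

For $j=\lfloor\kappa/9\rfloor$, the first output token alone gives total variation at least $s/4\ge c\,2^{\kappa/18}\eta$, which proves ii). ∎

**Necessity of a length condition.** Let $k\le j=\lfloor m/4\rfloor$ and $\ell\ge j$, and fix an admissible $s$ in Lemma 3. Then $p_1^{(k)}=p_g^{(k)}$. With equal prior masses, an exact LLM and ideal demonstrations, the error at $1^\ell$ is at least $s/8$ for every $n$. Thus demonstrations of length proportional to $m$ are necessary for the error to vanish on longer inputs, and Theorem 1 shows that they suffice.
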